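\documentclass[twoside]{amsart}
\usepackage{amssymb,amsthm,amsmath,mathtools,microtype}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\Ev}{\mathcal E}

\begin{document}
\title[The Boppana--Ho inequality for random variables]{A sharp form of the Boppana--Ho entropy inequality for random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ho generalized Boppana's inequality for the binary entropy function to
$\alpha_kh(x^k)\ge x^{k-1}h(x)$. We extend his inequality from numbers to
$[0,1]$-valued random variables, with the best constant and all cases of
equality for every real $k>1$ and every mean. For integer $k$, this gives the
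sharp lower bound on the entropy of a union of $k$ independent random sets
with bounded marginals. We then consider large set systems in which a
$(1-\epsilon)$-fraction of the $k$-tuples have their union in the system. We
bound the largest element frequency away from zero for every fixed
$\epsilon<1$, and we determine the optimal bound to first order as $\epsilon\to0^+$.
\end{abstract}

\maketitle

\section{Introduction}
According to the \emph{union-closed sets conjecture}, a finite union-closed
family with a nonempty member has an element lying in at least half of its
members. Gilmer \cite{gil} obtained the first constant fraction by comparing
the entropy of a random member with that of a union of two random members.
The optimal form of this comparison \cite{ahs,cl,saw} rests on an inequality
of Boppana \cite{bop} for $h(x)\coloneqq-x\log x-(1-x)\log(1-x)$, where
logarithms are natural. Yuster \cite{yus} and Wakhare \cite{wak} conjectured
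extensions to integer and to real exponents, and Ho \cite{ho} proved them.

For real $k>1$, let $\varphi_k\in(0,1)$ be the root of $x^k+x=1$, and put
\[
\psi_k\coloneqq1-\varphi_k=\varphi_k^k,\qquad \alpha_k\coloneqq\varphi_k^{k-1}.
\]
Thus $\varphi_k=1/(1+\alpha_k)$ and $\alpha_k(1+\alpha_k)^{k-1}=1$.

\begin{proposition}[\cite{ho}, Theorem 1 and Section 2]\label{prop:ho}
For real $k>1$ and $0\le x\le1$ we have $\alpha_kh(x^k)\ge x^{k-1}h(x)$. More
precisely, $q(x)\coloneqq x^{k-1}h(x)/h(x^k)$ extends continuously to $[0,1]$,
increases strictly from $1/k$ to $\alpha_k$ on $[0,\varphi_k]$, and decreases
strictly to $1/k$ on $[\varphi_k,1]$.
\end{proposition}

In Gilmer's method $x$ is a conditional probability, so it is random. Our main
result is the sharp version of Proposition~\ref{prop:ho} for random $x$. To
state it for real $k$, we start from the expansion (see \cite[Lemma 8]{wak})
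\begin{equation}\label{eq:series}
h(x)=-x\log x+\sum_{m\ge1}\frac{x-x^{m+1}}{m(m+1)},
\end{equation}
and for a random variable $X\in[0,1]$ with mean $a$ we define
\[
h_k(X)\coloneqq-ka^{k-1}\E[X\log X]+\sum_{m\ge1}\frac{a^k-(\E X^{m+1})^k}{m(m+1)}.
\]
If $X$ is a constant $x$, then $h_k(X)=h(x^k)$. If $k$ is an integer, then
$h_k(X)=\E h(X_1\cdots X_k)$, where the $X_j$ are independent copies of $X$.

\begin{theorem}\label{thm:main}
Let $k>1$ be real, and let $X\in[0,1]$ be a random variable with mean
$0<a<1$. Then
\[
h_k(X)\ge\lambda_k(a)\,\E h(X),\qquad\text{where}\quad
\lambda_k(a)\coloneqq
\begin{cases}
a^{k-1}/\alpha_k&\text{if }a\le\varphi_k,\\
h(a^k)/h(a)&\text{if }a\ge\varphi_k.
\end{cases}
\]
Equality holds iff $X$ is supported on $\{0,1\}$ or on $\{0,\max(a,\varphi_k)\}$.
\end{theorem}

\noindent We always have $\lambda_k(a)\ge a^{k-1}/\alpha_k$, strictly so when
$a>\varphi_k$, and constant $X$ returns Ho's inequality. The case $k=2$ is due
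to Sawin \cite[Lemma 3]{saw}. His proof is variational, whereas ours reduces
the theorem to Proposition~\ref{prop:ho} by comparing two series term by term.
Writing $H$ for Shannon entropy, we obtain the following.

\begin{corollary}\label{cor:sets}
Let $k\ge2$ be an integer and $0<p<1$. If $A_1,\dots,A_k$ are independent
random subsets of $[n]$ with $\Prob(i\in A_j)\le p$ for all $i$ and $j$, then
\[
H(A_1\cup\dots\cup A_k)\ge\lambda_k(1-p)\cdot\frac{H(A_1)+\dots+H(A_k)}k.
\]
For each $k$ and $p$, no larger constant works for all $n$.
\end{corollary}

\noindent Combining \cite{ho} with \cite[Lemma 5.1]{yus} gives the constant
$(1-p)^{k-1}/\alpha_k$, which is smaller whenever $p<\psi_k$. For identically
distributed sets, Sawin \cite{saw} proved the case $k=2$, and Brakensiek and
Guruswami \cite[Corollary 4.9]{bg} (see also \cite[Lemma 2.10]{lmw}) proved the
case where $k$ is a power of two and $(1-p)^{k/2}\ge\varphi_2$. The latter
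condition forces $p=O(1/k)$, while $\psi_k\sim(\log k)/k$.

We also strengthen the combinatorial consequence of Proposition~\ref{prop:ho}.
As in \cite{cl,yus}, call $\F\subseteq2^{[n]}$ \emph{$(1-\epsilon)$-approximate
$k$-union closed} if the union of $k$ independent uniform members of $\F$ lies
in $\F$ with probability at least $1-\epsilon$. Let $p(\F)$ be the largest
fraction of members of $\F$ that share an element. For $\epsilon<1/2$,
\cite[Corollary 1]{ho} states that
\begin{equation}\label{eq:old}
p(\F)\ge\psi_k-\bigl(k\epsilon+2\epsilon\log(1/\epsilon)/\log|\F|\bigr)^{1/(k-1)};
\end{equation}
the case $k=2$ is due to Chase and Lovett \cite{cl}. The argument behind
\eqref{eq:old} can be tightened to give
$(1-p(\F))^{k-1}\le\alpha_k+(k-1)\alpha_k\epsilon+o(1)$ for large $\F$. Since
$k\alpha_k>1$, even this says nothing when $\epsilon$ is near $1$. We replace
$(k-1)\alpha_k$ by the smaller number $1-\alpha_k$, which covers the whole range.

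\begin{theorem}\label{thm:all}
Let $k\ge2$ be an integer and $0\le\epsilon<1$. Every
$(1-\epsilon)$-approximate $k$-union closed $\F$ with $|\F|\ge2$ satisfies
\[
p(\F)\ge1-\bigl(\alpha_k+(1-\alpha_k)\epsilon\bigr)^{1/(k-1)}
-O_k\Bigl(\sqrt{\epsilon/\log|\F|}\Bigr).
\]
\end{theorem}

To discuss optimality, let $p_k(\epsilon)$ be the limit as $N\to\infty$ of the
infimum of $p(\F)$ over all $(1-\epsilon)$-approximate $k$-union closed $\F$
with $|\F|\ge N$.

\begin{corollary}\label{cor:sharp}
We have $p_2(1-1/m)=\psi_2/m$ for every integer $m\ge2$. As $k\to\infty$, we
have $p_k(\epsilon)=(1-O(1/\log k))\min(\psi_k,1-\epsilon^{1/k})$ uniformly in
$0<\epsilon<1$.
\end{corollary}

Finally, the equality case of Theorem~\ref{thm:main} leads to the true size of
the error term in \eqref{eq:old} for large families.

\begin{theorem}\label{thm:slope}
For each integer $k\ge2$, as $\epsilon\to0^+$,
\[
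p_k(\epsilon)=\psi_k-(C_k+o(1))\epsilon,\qquad\text{where}\quad
C_k\coloneqq\frac1{k\alpha_k}\Bigl(\frac{h(\varphi_k)}{h(\alpha_k)}-\varphi_k\Bigr).
\]
\end{theorem}

\noindent For example, $C_2=(\sqrt5-1)/4\approx0.309$, whereas \eqref{eq:old}
has the coefficient $2$.

\section{The proofs}
We drop the subscripts from $\alpha_k$, $\varphi_k$ and $\psi_k$. By
\eqref{eq:series}, the function
\[
G(t)\coloneqq e^th(e^{-t})=t+\sum_{m\ge1}\frac{1-e^{-mt}}{m(m+1)}
\]
is increasing and strictly concave on $[0,\infty)$, and
$q(e^{-t})=G(t)/G(kt)$ for $t>0$. After the proof of Theorem~\ref{thm:main},
$k\ge2$ is an integer, and implied constants may depend on $k$ except in the
estimate $O(1/\log k)$.

\subsection{Proof of Theorem \ref{thm:main}}
Both sides vanish if $X$ is supported on $\{0,1\}$, so assume that it is not. Put
\[
t_0\coloneqq-\E[X\log X]/a>0,\qquad b\coloneqq\max(e^{-t_0},\varphi),\qquad
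\beta\coloneqq1/q(b).
\]
Jensen's inequality gives $e^{-t_0}\ge a$, so $\max(a,\varphi)\le b<1$.
Proposition~\ref{prop:ho} shows that $1<\beta<k$ and that $q(b)$ is the maximum
of $q$ on $[e^{-t_0},1]$. Since $\lambda_k(a)=a^{k-1}/q(\max(a,\varphi))$, it is
enough to prove the stronger bound
\begin{equation}\label{eq:strong}
h_k(X)\ge\frac{a^{k-1}}{q(b)}\,\E h(X).
\end{equation}

Under the probability measure $X\,d\Prob/a$, with expectation $\tilde\E$, the
variable $T\coloneqq-\log X$ is nonnegative and has mean $t_0$. For $s\ge0$ let
\[
\Phi(s)\coloneqq-\log\tilde\E e^{-sT}=-\log(\E X^{s+1}/a).
\]
This function is continuous, increasing and concave, with $\Phi(0)=0$. For
$s>0$ we have $0<\Phi(s)\le t_0s$, and $\Phi(s)=t_0s$ only if $T$ is constant.
Setting $\Psi(u)\coloneqq1-e^{-ku}-\beta(1-e^{-u})$, we can rewrite
\eqref{eq:strong} as $\Delta\ge0$, where
\[
\Delta\coloneqq\frac{h_k(X)}{a^k}-\beta\,\frac{\E h(X)}a
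=(k-\beta)t_0+\sum_{m\ge1}\frac{\Psi(\Phi(m))}{m(m+1)}.
\]
The function $\Psi$ vanishes at $0$, increases up to
$u^*\coloneqq\log(k/\beta)/(k-1)>0$, and decreases afterwards. If $\Phi$ stays
below $u^*$, then $\Delta>0$.

Otherwise, choose $s^*>0$ with $\Phi(s^*)=u^*$, and let
$t\coloneqq u^*/s^*\le t_0$. By concavity,
\[
tm\le\Phi(m)\le u^*\quad\text{if }m\le s^*,\qquad
u^*\le\Phi(m)\le tm\quad\text{if }m\ge s^*.
\]
In both cases $\Psi(\Phi(m))\ge\Psi(tm)$. Summing over $m$ gives
\begin{align*}
\Delta&\ge(k-\beta)(t_0-t)+G(kt)-\beta G(t)\\
&=(k-\beta)(t_0-t)+G(kt)\Bigl(1-\frac{q(e^{-t})}{q(b)}\Bigr)\ge0,
\end{align*}
which proves \eqref{eq:strong}.

Equality in the theorem requires $b=\max(a,\varphi)$, $t=t_0$ and
$q(e^{-t_0})=q(b)$. The second condition makes $T$ constant, so that $X$ is
supported on $\{0,e^{-t_0}\}$, and the third gives $e^{-t_0}=b$. Conversely, if
$X$ is supported on $\{0,c\}$ with $c=\max(a,\varphi)$, then
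$h_k(X)=(a/c)^kh(c^k)$ and $\E h(X)=(a/c)h(c)$, so equality holds. \qed

\subsection{Proof of Corollary \ref{cor:sets}}
We follow Gilmer \cite{gil}. Let $U\coloneqq A_1\cup\dots\cup A_k$ and
$X_{j,i}\coloneqq\Prob(i\notin A_j\mid A_j\cap[i-1])$. The chain rule gives
$H(A_j)=\sum_i\E h(X_{j,i})$. Since conditioning reduces entropy, it also gives
\begin{equation}\label{eq:chain}
H(U)\ge\sum_i\E h(X_{1,i}\cdots X_{k,i}).
\end{equation}
For each $i$ the $X_{j,i}$ are independent with means at least $a\coloneqq1-p$.
Theorem~\ref{thm:main} extends to such variables (Lemma~\ref{lem:indep}), and
summing over $i$ proves the inequality.

For sharpness we use the distributions of \cite[Examples 4 and 5]{saw}. Let
$c=\max(a,\varphi)$. With probability $a/c$, let $A_j$ omit each element
independently with probability $c$, and otherwise let $A_j=[n]$. Then
$H(A_j)=(a/c)h(c)n+O(1)$ and $H(U)=(a/c)^kh(c^k)n+O(1)$, so
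$H(U)/H(A_j)\to\lambda_k(a)$. \qed

\subsection{Proof of Theorem \ref{thm:all}}\label{sec:all}
Write $L\coloneqq\log|\F|$ and $p\coloneqq p(\F)$. Let $A_1,\dots,A_k$ be
independent uniform members of $\F$, let $U$ be their union, and let $\Ev$ be
the event $U\in\F$. We will keep track of the information in each individual
tuple, rather than only its mean.

For $A\in\F$, consider the members of $\F$ that agree with $A$ on $[i-1]$, and
let $x_i(A)$ be the fraction of them that omit $i$. Put
$P_i\coloneqq\prod_jx_i(A_j)$, and define
\[
\ell_i(A)\coloneqq\begin{cases}-\log x_i(A)&\text{if }i\notin A,\\
-\log(1-x_i(A))&\text{if }i\in A,\end{cases}
\qquad
J_i\coloneqq\begin{cases}-\log P_i&\text{if }i\notin U,\\
-\log(1-P_i)&\text{if }i\in U,\end{cases}
\]
\[
W_{j,i}\coloneqq\ell_i(A_j)\,\one[i\notin A_l\text{ for all }l\ne j].
\]
Let $J\coloneqq\sum_iJ_i$, $W_j\coloneqq\sum_iW_{j,i}$ and $W\coloneqq\sum_jW_j$.
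By the \emph{past} at $i$ we mean the tuple $(A_j\cap[i-1])_{j\le k}$. Given
the past, the events $i\notin A_j$ are independent with probabilities
$x_i(A_j)$. Hence $\ell_i(A_j)$, $J_i$ and $W_{j,i}$ have conditional means
\begin{equation}\label{eq:means}
h(x_i(A_j)),\qquad h(P_i)\qquad\text{and}\qquad h(x_i(A_j))\prod_{l\ne j}x_i(A_l).
\end{equation}
The sum $\sum_i\ell_i(A)$ telescopes to $L$ for every $A\in\F$, so
$0\le W_j\le L$. By independence,
\begin{equation}\label{eq:lower}
\E[W_{j,i}\mid A_j]\ge(1-p)^{k-1}\ell_i(A_j).
\end{equation}

We use two exponential estimates. The first is $\E[\one_\Ev e^{J-L}]\le1$
(Lemma~\ref{lem:code} with $S=[n]$). The second is $\E e^{\theta(W-\beta J)}\le1$
for $0<\theta\le\theta_0$ and $\beta=k\alpha+M\theta\le k$, where $\theta_0$ and
$M$ depend only on $k$ (Lemma~\ref{lem:exp}). Let $D\subseteq\Ev$ be any event,
and put $\delta\coloneqq1-\Prob(D)$. Since $z\le e^z-1$, the two estimates give
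$\E[\one_D(J-L)]\le\delta$ and $\E[\one_D(W-\beta J)]\le\delta/\theta$. Now
\[
W-k\alpha L=(W-\beta J)+\beta(J-L)+M\theta L,
\]
so $\E[\one_D(W-k\alpha L)]\le\delta/\theta+k\delta+M\theta L$. Taking
$\theta=\theta_0\sqrt{\delta/(2L)}$, or letting $\theta\to0$ if $\delta=0$, we get
\begin{equation}\label{eq:key}
\E[\one_D(W/L-k\alpha)]\le O\bigl(\sqrt{\delta/L}\bigr).
\end{equation}
Apply this with $D=\Ev$, and use $W\le kL$ outside $\Ev$. Together with
\eqref{eq:lower}, this yields
\[
(1-p)^{k-1}\le\frac{\E W}{kL}\le\alpha+(1-\alpha)\epsilon+O\bigl(\sqrt{\epsilon/L}\bigr).
\]
The theorem follows because $z\mapsto z^{1/(k-1)}$ is Lipschitz on
$[\alpha,\infty)$. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}
Suppose we add to a family $\F$ a chain of proper supersets of its ground set,
so that the chain forms a $w$-fraction of the new family. Any tuple that meets
the chain has its union in the chain. So the fraction of tuples whose union is
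missing is multiplied by $(1-w)^k$, while $p(\F)$ grows by at most $w$.
Starting from a large family of singletons, we get
$p_k(\epsilon)\le1-\epsilon^{1/k}$.

By \cite[Example 1.4]{cl} and \cite[Proposition 1.4]{yus}, there are
$(1-o(1))$-approximate $k$-union closed families with $|\F|\to\infty$ and
$p(\F)\le\psi+o(1)$. Hence $p_k(\epsilon)\le\psi$. For $k=2$, take $m$ copies
of such a family on disjoint ground sets, and add a chain with an arbitrarily
small fixed $w>0$. This gives $p_2(1-1/m)\le\psi_2/m$, and
Theorem~\ref{thm:all} gives the matching bound $p_2(\epsilon)\ge(1-\epsilon)\psi_2$.

For the remaining lower bound, put $\mu\coloneqq\max(\epsilon,\alpha)$ and
$\gamma\coloneqq\log(2-\alpha)/\log(1/\alpha)\in(0,1)$. By convexity,
$\log(1-\alpha+\alpha e^z)\le\gamma z$ for $0\le z\le\log(1/\alpha)$. Taking
$z=\log(1/\mu)$ shows that
$\alpha+(1-\alpha)\epsilon\le\mu(1-\alpha+\alpha/\mu)\le\mu^{1-\gamma}$.
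Theorem~\ref{thm:all} and Bernoulli's inequality now give
\[
p_k(\epsilon)\ge(1-\gamma)\bigl(1-\mu^{1/(k-1)}\bigr)
\ge(1-\gamma)\min(\psi,1-\epsilon^{1/k}).
\]
Finally, $\gamma=O(1/\log k)$ because $(k-1)\alpha^2\le\alpha(1+\alpha)^{k-1}=1$. \qed

\subsection{Proof of Theorem \ref{thm:slope}}
Put $y_0\coloneqq h(\varphi)/h(\alpha)$ and $K\coloneqq kC_k=(y_0-\varphi)/\alpha$.
Then $\varphi<y_0\le1$ and $K\ge\psi$ (Lemma~\ref{lem:K}). A construction gives
$p_k(\epsilon)\le\psi-C_k\epsilon+O(\epsilon^2)$ (Lemma~\ref{lem:example}).

For the converse, consider any sequence of $(1-\epsilon)$-approximate $k$-union
closed families with $\epsilon\to0^+$, $L\ge\epsilon^{-4}$ and $p\le\psi$, in the
notation of Section~\ref{sec:all}. It suffices to show that
$\limsup(\psi-p)/\epsilon\le K/k$. Asymptotic notation refers to this sequence.

\smallskip\noindent\emph{Step 1: the coordinates that carry the entropy.}
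Each $X_i\coloneqq x_i(A_1)$ has mean at least $\varphi$, so
$h_k(X_i)\ge\E h(X_i)$ by Theorem~\ref{thm:main}. Also $\sum_i\E h(X_i)=L$.
Using \eqref{eq:chain} and conditioning on whether $\Ev$ occurs, we find that
\[
\sum_ih_k(X_i)\le H(U)\le\log2+L+\epsilon kL=(1+o(1))L.
\]
Let $S\coloneqq\{i:\E|X_i-\varphi|\le\zeta\}$. By the stability of
Theorem~\ref{thm:main} (Lemma~\ref{lem:stable}), we have
$\sum_{i\notin S}\E h(X_i)=o(L)$ for each fixed $\zeta>0$. This remains true if
$\zeta\to0^+$ slowly enough, and we fix such a choice. Since
$\E h(X_i)=h(\varphi)+o(1)$ uniformly for $i\in S$, it follows that
\begin{equation}\label{eq:S}
|S|\,h(\varphi)=(1+o(1))L.
\end{equation}
For $A\in\F$ write $\langle f(y)\rangle_A\coloneqq|S|^{-1}\sum_{i\in S}f(x_i(A))$
and $d(A)\coloneqq\langle|y-\varphi|\rangle_A$. Then $\E d(A_1)\le\zeta$. Fix
$\sigma>0$. Call $A$ \emph{exceptional} if $d(A)>\sigma$, and \emph{ordinary}
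otherwise. The fraction $\eta$ of exceptional sets is at most $\zeta/\sigma=o(1)$.

\smallskip\noindent\emph{Step 2: concentration.}
Let $\Omega$ be the event that both of the following hold:
\begin{itemize}
\item[(a)] each of the $2k+1$ sums $\sum_{i\in S}\ell_i(A_j)$, $\sum_{i\in S}J_i$
and $\sum_{i\in S}W_{j,i}$ is within $L^{3/4}$ of the corresponding sum of the
conditional means \eqref{eq:means};
\item[(b)] if $\Ev$ occurs, then
$\sum_{i\in S}J_i+\sum_{i\notin S}W_{1,i}\le L+L^{3/4}$.
\end{itemize}
Since $x\log^2x\le1$ on $[0,1]$, each summand in (a) has conditional second
moment at most $2$. The deviations in (a) are sums of martingale differences,
so their variances are at most $2|S|=O(L)$. Chebyshev's inequality for (a), and
Markov's inequality with Lemma~\ref{lem:code} for (b), give
$\Prob(\Omega^c)=O(L^{-1/2})=O(\epsilon^2)$.

Let $\Omega'$ be the intersection of $\Omega$ with the event that
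$d(A_j)\le\sqrt\zeta$ for all $j\ge2$. The latter event is independent of $A_1$
and has probability at least $1-k\sqrt\zeta$. By (a), \eqref{eq:S} and uniform
continuity, the following estimates hold uniformly on $\Omega'$, with $A=A_1$:
\begin{gather}
\frac1L\sum_{i\in S}\ell_i(A)=\frac{\langle h(y)\rangle_A}{h(\varphi)}+o(1),\qquad
\frac1L\sum_{i\in S}J_i=\frac{\langle h(\alpha y)\rangle_A}{h(\varphi)}+o(1),\label{eq:uv}\\
W_j/L=\varphi^{k-2}\langle y\rangle_A+o(1)\qquad(j\ge2).\label{eq:Wj}
\end{gather}
In \eqref{eq:Wj} we also used
$\sum_{i\notin S}W_{j,i}\le L-\sum_{i\in S}\ell_i(A_j)=o(L)$. In the same way, if
$\Omega$ occurs and all the $A_j$ are ordinary, then
\begin{equation}\label{eq:ordinary}
W/L\le k\alpha+\omega(\sigma)+o(1),
\end{equation}
where $\omega(\sigma)\ge0$ depends only on $k$ and $\sigma$, and tends to $0$
with $\sigma$.

\smallskip\noindent\emph{Step 3: one exceptional set.}
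Call $A$ \emph{regular} if $\Prob(\Omega^c\mid A_1=A)\le\sqrt\epsilon$. All but an
$O(\epsilon^{3/2})$-fraction of $\F$ is regular. Let
$r(A)\coloneqq\Prob(\Ev^c\mid A_1=A)$. We claim that there is a $\kappa>0$ such
that, far enough along the sequence, every regular exceptional $A$ satisfies
\begin{equation}\label{eq:claim}
\langle y\rangle_A-\varphi\le(K+\sigma)r(A)-\kappa.
\end{equation}
Suppose not, and choose regular exceptional sets $A$ along a subsequence that
violate \eqref{eq:claim} with $\kappa\to0$. By compactness we may assume that
$r(A)\to r$, and that the empirical distribution of $(x_i(A))_{i\in S}$ converges
weakly to the law of some $Y\in[0,1]$. Then
\begin{equation}\label{eq:contra}
\E|Y-\varphi|\ge\sigma\qquad\text{and}\qquad\E Y-\varphi\ge(K+\sigma)r.
\end{equation}
Since $\E Y-\varphi\le\psi\le K$, we have $r<1$.

Put $u\coloneqq\E h(\alpha Y)/h(\varphi)$ and $v\coloneqq\E h(Y)/h(\varphi)$, and
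condition on $A_1=A$. Then $\Omega'$ has probability $1-o(1)$, so \eqref{eq:uv}
gives $\sum_{i\notin S}\ell_i(A)=(1-v+o(1))L$. Hence
$V\coloneqq L^{-1}\sum_{i\notin S}W_{1,i}$ always satisfies $0\le V\le1-v+o(1)$,
and by \eqref{eq:lower} its mean is at least $\alpha(1-v)-o(1)$. On the event
$\Ev\cap\Omega'$, which has probability $1-r+o(1)$, condition (b) and
\eqref{eq:uv} give $V\le1-u+o(1)$. In the limit,
\begin{equation}\label{eq:constraints}
u\le1,\qquad v\le1,\qquad\alpha(1-v)\le(1-r)(1-u)+r(1-v).
\end{equation}
These constraints imply that $\E Y-\varphi\le Kr$, and that $Y=\varphi$ almost
surely if $r=0$ and $\E Y=\varphi$ (Lemma~\ref{lem:opt}). This contradicts
\eqref{eq:contra} and proves the claim.

\smallskip\noindent\emph{Step 4: summation.}
Put $\Lambda\coloneqq(k-1)\varphi^{k-2}$ and
\[
Q\coloneqq\sum_{j=1}^k\one[A_j\text{ is ordinary}]\,(W_j/L-\alpha),
\]
so that $|Q|\le k$. By \eqref{eq:lower} and convexity,
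\[
\E Q\ge k(1-\eta)\bigl((1-p)^{k-1}-\varphi^{k-1}\bigr)\ge k(1-\eta)\Lambda(\psi-p).
\]
To bound $\E Q$ from above, we split the tuples by their number of exceptional
sets.

Tuples with no exceptional set contribute at most $(\omega(\sigma)+o(1))\epsilon$.
Indeed, those in $\Ev$ contribute at most $O(L^{-1/2})=O(\epsilon^2)$ by
\eqref{eq:key}. The others have probability at most $\epsilon$ and satisfy
\eqref{eq:ordinary} outside $\Omega^c$.

Tuples with two or more exceptional sets contribute $O(\eta^2)$.

If $A_1$ is exceptional and $\Omega'$ occurs, then the other sets are ordinary
once $\sqrt\zeta\le\sigma$, and $Q=\Lambda(\langle y\rangle_{A_1}-\varphi)+o(1)$ by
\eqref{eq:Wj}. The probability that $A_1$ is exceptional and $\Omega'$ fails is at
most $k\sqrt\zeta\,\eta+O(\epsilon^2)$. So by \eqref{eq:claim}, the tuples in which
only $A_1$ is exceptional contribute at most
\[
\Lambda(K+\sigma)\,\Prob(\Ev^c,\ A_1\text{ is exceptional})
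-(\Lambda\kappa-o(1))\eta+o(\epsilon).
\]
By symmetry the same bound holds for each of the $k$ positions, and Bonferroni's
inequality gives $k\,\Prob(\Ev^c,\ A_1\text{ is exceptional})\le\epsilon+\binom k2\eta^2$.

Adding the contributions, we obtain
\[
k(1-\eta)\Lambda(\psi-p)\le\bigl(\Lambda(K+\sigma)+\omega(\sigma)+o(1)\bigr)\epsilon
-(k\Lambda\kappa-o(1))\eta.
\]
Far enough along the sequence the last term can be dropped. Dividing by
$k\Lambda\epsilon$, taking the limit superior, and then letting $\sigma\to0$ gives
$\limsup(\psi-p)/\epsilon\le K/k$. \qed

\section{Lemmas}
Throughout this section, $k\ge2$ is an integer.

\begin{lemma}\label{lem:indep}
If $X_1,\dots,X_k\in[0,1]$ are independent with means at least $a\in(0,1)$, then
$\E h(X_1\cdots X_k)\ge k^{-1}\lambda_k(a)\sum_j\E h(X_j)$.
\end{lemma}

\begin{proof}
Let $w_j\coloneqq a/\E X_j\le1$. Independently for each $j$, let $Y_j=X_j$ with
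probability $w_j$ and $Y_j=0$ otherwise, so that $\E Y_j=a$. Let the law of $X$ be
the average of the laws of the $Y_j$. The AM--GM inequality gives
$\prod_j\E Y_j^{m+1}\le(\E X^{m+1})^k$. Hence, by \eqref{eq:series} and
Theorem~\ref{thm:main},
\[
w_1\cdots w_k\,\E h(X_1\cdots X_k)=\E h(Y_1\cdots Y_k)\ge h_k(X)
\ge\frac{\lambda_k(a)}k\sum_jw_j\,\E h(X_j).
\]
Now use $w_j\ge w_1\cdots w_k$.
\end{proof}

The next inequality is known. It follows from Proposition~\ref{prop:ho} by the
reduction to the diagonal in \cite{cl} and \cite[Section 4]{yus}. We include a
proof because we need the statement about equality.

\begin{lemma}\label{lem:multi}
For $x_1,\dots,x_k\in[0,1]$ we have
$\sum_jh(x_j)\prod_{l\ne j}x_l\le k\alpha h(x_1\cdots x_k)$. If equality holds and
no $x_j$ is zero, then $x_1=\dots=x_k$.
\end{lemma}

\begin{proof}
Both sides vanish if some $x_j$ is zero. Otherwise write $x_j=e^{-t_j}$, and let
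$t$ be the average of the $t_j$. Concavity and Proposition~\ref{prop:ho} give
$\sum_jG(t_j)\le kG(t)\le k\alpha G(kt)$, where the first inequality is strict
unless the $t_j$ are equal. Multiply by $x_1\cdots x_k$.
\end{proof}

Lemmas \ref{lem:code} and \ref{lem:exp} use the notation of
Section~\ref{sec:all}. The first is a form of the standard likelihood ratio bound
from source coding.

\begin{lemma}\label{lem:code}
For every $S\subseteq[n]$ we have
$\E\bigl[\one_\Ev\exp\bigl(\sum_{i\in S}J_i+\sum_{i\notin S}W_{1,i}\bigr)\bigr]\le e^L$.
\end{lemma}

\begin{proof}
Fix $B\in\F$. Let $N_i$ be the indicator that $U$ and $B$ agree at $i$, multiplied
by $e^{J_i}$ if $i\in S$ and by $e^{W_{1,i}}$ if $i\notin S$. We check that $N_i$
has conditional mean at most $1$ given the past. For $i\in S$, this holds because
$e^{J_i}$ is the reciprocal of the conditional probability of the observed value
of $U\cap\{i\}$. For $i\notin S$, condition also on whether
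$i\in A_2\cup\dots\cup A_k$. If it is, then $N_i\le1$. If it is not, then $U$ agrees
with $A_1$ at $i$ and $W_{1,i}=\ell_i(A_1)$, so the previous reasoning applies. Thus
$\E\prod_iN_i\le1$, and we sum over the $e^L$ choices of $B$.
\end{proof}

\begin{lemma}\label{lem:exp}
There are $M,\theta_0>0$, depending only on $k$, such that for
$0<\theta\le\theta_0$ the number $\beta\coloneqq k\alpha+M\theta$ satisfies
$\beta\le k$ and $\E e^{\theta(W-\beta J)}\le1$.
\end{lemma}

\begin{proof}
Let $0<\theta\le1/(2k)$ and $k\alpha\le\beta\le k$. Fix $i$ and condition on the
past. It suffices to arrange that $\E e^{\theta Z}\le1$, where
$Z\coloneqq\sum_jW_{j,i}-\beta J_i$. Write $x_j\coloneqq x_i(A_j)$, $P\coloneqq P_i$
and $\rho\coloneqq\min(P,1-P)$. If $\rho=0$ then $Z=0$, so assume that $\rho>0$.

Let $R\coloneqq\log((1-P)/(1-x_j))\ge0$ if $A_j$ is the only one of the $k$ sets
that contains $i$, and let $R\coloneqq0$ if there is no such $j$. Then
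$\sum_jW_{j,i}$ equals $J_i+R$ if at most one set contains $i$, and vanishes
otherwise. Hence
\begin{equation}\label{eq:Z}
-kJ_i\le Z\le R-(k\alpha-1)J_i.
\end{equation}
Moreover,
\begin{equation}\label{eq:R}
\E[e^R-1]=\sum_{j:\,x_j<1}\frac P{x_j}(x_j-P)\le kP(1-P)\le k\rho.
\end{equation}
Recall that $k\alpha>1$, and put $\rho_0\coloneqq\exp(-2k/(k\alpha-1))$.

Suppose that $\rho\le\rho_0$. By \eqref{eq:Z} and convexity,
$e^{\theta Z}\le\theta(e^R-1)+e^{-\theta(k\alpha-1)J_i}$. We have
$J_i=\log(1/\rho)$ with probability $\rho$, and $J_i\ge0$ always, so
\[
\E e^{\theta Z}\le k\theta\rho+1-\rho(1-e^{-2k\theta})\le1.
\]
The last step uses $1-e^{-z}\ge z/2$ for $0\le z\le1$.

Suppose instead that $\rho>\rho_0$. Then $|Z|\le R+k\log(1/\rho_0)$, so \eqref{eq:R}
gives $\E[Z^2e^{|Z|/2}]\le M_0$ for some $M_0>0$ depending only on $k$. By
\eqref{eq:means} and Lemma~\ref{lem:multi}, $\E Z\le-(\beta-k\alpha)h(P)$. Since
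$e^z\le1+z+z^2e^{|z|}$, we get
\[
\E e^{\theta Z}\le1-\theta(\beta-k\alpha)h(\rho_0)+M_0\theta^2.
\]
It remains to take $M\coloneqq M_0/h(\rho_0)$ and
$\theta_0\coloneqq\min(1/(2k),k(1-\alpha)/M)$.
\end{proof}

For $k=2$, the following compactness argument is sketched in \cite[Section 2]{saw}.

\begin{lemma}\label{lem:stable}
For every $\zeta>0$ there is a $\gamma>0$ such that $h_k(X)\ge(1+\gamma)\E h(X)$
whenever $X\in[0,1]$ satisfies $\E X\ge\varphi$ and $\E|X-\varphi|\ge\zeta$.
\end{lemma}

\begin{proof}
Otherwise there are such variables $X^{(m)}$ with $\E h(X^{(m)})>0$ and
$h_k(X^{(m)})/\E h(X^{(m)})<1+1/m$. We may assume that they converge in
distribution to some $X$, which then has mean $a\ge\varphi$ and satisfies
$\E|X-\varphi|\ge\zeta$.

If $\E h(X)=0$, then the number $t_0$ attached to $X^{(m)}$ in the proof of
Theorem~\ref{thm:main} is at most $\E h(X^{(m)})/\varphi\to0$. So $b\to1$ in
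\eqref{eq:strong}, and the ratios have limit inferior at least
$\varphi^{k-1}/q(1)=k\alpha>1$, a contradiction.

If $\E h(X)>0$, then $h_k(X)=\E h(X_1\cdots X_k)\le\E h(X)$ by continuity. Since
$\lambda_k(a)\ge(a/\varphi)^{k-1}$, we must have $a=\varphi$ and equality in
Theorem~\ref{thm:main}. Thus $X=\varphi$ almost surely, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:K}
The numbers $y_0=h(\varphi)/h(\alpha)$ and $K=(y_0-\varphi)/\alpha$ satisfy
$\varphi<y_0\le1$ and $K\ge\psi$.
\end{lemma}

\begin{proof}
We have $y_0\le1$ because $1-\varphi<\alpha\le\varphi$. Since $\psi=\alpha\varphi$,
the other claims follow once we show that $y_0/\varphi\ge1+\alpha^2$. For $k=2$ we
have $y_0/\varphi=1+\alpha$.

Let $k\ge3$ and $\tau\coloneqq-\log\varphi$. Then
$y_0/\varphi=G(k\tau)/G((k-1)\tau)$. Since $G$ is increasing and concave, with
$G'(t)=-e^t\log(1-e^{-t})$,
\[
\frac{y_0}\varphi-1\ge\frac{\tau G'(k\tau)}{G(k\tau)}
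=\frac{\log(\psi)\log(1-\psi)}{k\,h(\psi)}\ge\frac{\log2}k.
\]
The last step holds because $\log(x)\log(1-x)/h(x)$ decreases on $(0,1/2]$
\cite[Lemma 4]{ho}. On the other hand $\varphi>2/3$, because $(2/3)^k+2/3<1$.
Therefore
\[
k\alpha^2=\frac{k\psi(1-\psi)^{k-1}}\varphi\le\frac{(1-1/k)^{k-1}}\varphi
\le\frac{4/9}{2/3}<\log2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:opt}
Let $Y\in[0,1]$ be a random variable and $0\le r<1$. Suppose that
$u=\E h(\alpha Y)/h(\varphi)$ and $v=\E h(Y)/h(\varphi)$ satisfy
\eqref{eq:constraints}. Then $\E Y-\varphi\le Kr$. If $r=0$ and $\E Y=\varphi$, then
$Y=\varphi$ almost surely.
\end{lemma}

\begin{proof}
Put $z\coloneqq\E Y-\varphi$ and $w\coloneqq1-u\ge0$. We may assume that $z\ge0$.
Concavity gives $h(\alpha Y)\ge Yh(\alpha)$, so $\E Y\le y_0u$. That is,
\begin{equation}\label{eq:i}
z+y_0w\le K\alpha.
\end{equation}
This settles the case $r\ge\alpha$, so let $r<\alpha$. Applying
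Lemma~\ref{lem:multi} to $(Y,\varphi,\dots,\varphi)$ and taking expectations gives
$v+(k-1)\E Y/\varphi\le ku$. That is,
\begin{equation}\label{eq:ii}
kw+(k-1)z/\varphi\le1-v.
\end{equation}
By \eqref{eq:constraints}, $(\alpha-r)(1-v)\le(1-r)w$. Substituting \eqref{eq:ii} and
subtracting $(\alpha-r)w$ from both sides, we obtain
\begin{equation}\label{eq:iii}
(k-1)(\alpha-r)(w+z/\varphi)\le(1-\alpha)w.
\end{equation}
Since $1-\alpha<(k-1)\alpha$, this gives $(\alpha-r)z\le r\varphi w$. By
\eqref{eq:i}, $r\varphi w\le ry_0w\le r(K\alpha-z)$. Hence $z\le Kr$.

If $r=z=0$, then \eqref{eq:iii} forces $w=0$, and \eqref{eq:constraints} then forces
$v=1$. So \eqref{eq:ii} is an equality, and Lemma~\ref{lem:multi} shows that
$Y\in\{0,\varphi\}$ almost surely. Its mean is $\varphi$, so $Y=\varphi$ almost surely.
\end{proof}

Our last lemma perturbs the construction of Chase and Lovett \cite{cl} and Yuster
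\cite{yus}.

\begin{lemma}\label{lem:example}
As $\epsilon\to0^+$, we have $p_k(\epsilon)\le\psi-C_k\epsilon+O(\epsilon^2)$.
\end{lemma}

\begin{proof}
Define $\eta>0$ by $k\alpha\eta+k^2\eta^2=\epsilon$, and fix $s$ with
$1-y_0<s<\psi$. For $t\in(\psi,1/2)$ close enough to $\psi$ we have
\begin{equation}\label{eq:slack}
h((1-t)^k)<h(t)\qquad\text{and}\qquad(1-s)h((1-t)^{k-1})<h(t).
\end{equation}
Indeed, $(1-t)^k<\psi<t$ gives the first inequality, and the second holds at
$t=\psi$.

Fix such a $t$, let $n\to\infty$, and put
$N\coloneqq\binom n{\lfloor tn\rfloor}=e^{(h(t)+o(1))n}$. The ground set is the
disjoint union of $\mathbf Z_n$ and a set $B$ of size
$\lceil\eta N/((1-\eta)n)\rceil$. Take all $N$ subsets of $\mathbf Z_n$ of size
$\lfloor tn\rfloor$, and adjoin the whole of $B$ to $\lfloor\psi N\rfloor$ of them.
Call the resulting $N$ sets \emph{main}. The \emph{extra} sets are the sets
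$I\cup\{b\}$, where $I\subset\mathbf Z_n$ is a cyclic interval of length
$\lceil sn\rceil$ and $b\in B$. They form an $(\eta+o(1))$-fraction of the sets
defined so far.

By Chebyshev's inequality, the union of $k$ random main sets omits a
$((1-t)^k+o(1))$-fraction of $\mathbf Z_n$ with probability $1-o(1)$, and it meets
$B$ in $\varnothing$ or $B$. Next consider $k-1$ random main sets and one random
extra set $I\cup\{b\}$. With probability $1-\alpha+o(1)$, their union contains
$B\cup I$ and omits a $((1-t)^{k-1}+o(1))$-fraction of $\mathbf Z_n\setminus I$. By
\eqref{eq:slack} there are only $o(N)$ sets of these two kinds. Let $\F$ consist of
them together with the main and extra sets.

The fraction of $k$-tuples whose union is not in $\F$ is at most
$k\alpha\eta+\binom k2\eta^2+o(1)$, which is less than $\epsilon$ for large $n$.
Elements of $\mathbf Z_n$ have frequency $(1-\eta)t+\eta s+o(1)$, and elements of $B$
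have the smaller frequency $(1-\eta)\psi+o(1)$. Letting $t\to\psi$ and then
$s\to1-y_0$, we get $p_k(\epsilon)\le\psi-\eta(y_0-\varphi)$. Finally,
$\eta=\epsilon/(k\alpha)+O(\epsilon^2)$.
\end{proof}

\section{Remarks}
A different strengthening of Ho's inequality was proposed in
\cite[Conjecture 3.9]{yus} and extended in \cite[Conjecture 2]{wak}. It asserts
that for integer $k$, the $(k+1)$st derivative of $f(x)=\alpha_kh(x^k)-x^{k-1}h(x)$
has at most two zeros in $(0,1)$. This is false for large $k$. Formulas (1.9) and
(1.12) of \cite{wak} can be written as
\[
\frac{x^2(1-x)^k}{(k-1)!}\,f^{(k+1)}(x)
=1-(1-x)^k-k^2\alpha_kx\,\Prob(k\text{ divides }N),
\]
where $N$ is a sum of $k$ independent geometric variables on $\{0,1,\dots\}$, each
with mean $x/(1-x)$. Fix $x$ and let $k\to\infty$, recalling that $1/k<\alpha_k<1$.
If $x/(1-x)$ is a positive integer, the local limit theorem bounds the probability
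below by a constant times $k^{-1/2}$, so the right side tends to $-\infty$. If
$x/(1-x)$ is not an integer, the probability is exponentially small by Chernoff's
bound, so the right side tends to $1$. Thus the number of zeros tends to infinity
with $k$.

Our results do not improve the constant for families that are exactly
union-closed; see \cite{cs} for recent work on that problem. We also do not know
the exact value of $p_k(\epsilon)$ for general $k$ and $\epsilon$.

\end{document}
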